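# The Discount Is a Regularizer: Implicit Bias of Compressed Decentralized Learning with Error-Feedback on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted error feedback multiplies the stored compression error by a factor $\gamma<1$ before reusing it. The DEFD-PSGD algorithm uses it to stabilize decentralized training. We show that the discount also determines what kind of model is learned. We study linear classifiers trained with the cross-entropy loss on separable data, using a small step size and a sufficiently lazy mixing matrix. The compressor may be top-$k$, low-rank truncation, scaled sign, or any other projection onto a set of atoms $\mathcal A$. With full local gradients, on every connected network and for every split of the data, DEFD-PSGD asymptotically attains at least half of the maximum margin in the norm $(\gamma\|w\|_2^2+(1-\gamma)\|w\|_{\mathcal A}^2)^{1/2}$, where $\|\cdot\|_{\mathcal A}$ is the atomic norm. Scaling the compressor down brings the fraction arbitrarily close to one, in a correspondingly reweighted norm, and permits mini-batch gradients. As a consequence, we exhibit sparse classification problems in dimension $d$ on which full-gradient top-$k$ training, run to zero loss, learns from $O(\log d)$ samples with an intermediate discount. No error feedback, full error feedback and uncompressed training each need $\Omega(d^{1/3})$ samples on the same problems.

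## 1 Introduction

In decentralized learning, nodes with different data train a common model by exchanging messages with their neighbors (Lian et al., 2017). The messages are usually compressed, and an algorithm must decide what to do with the part it does not send. DCD-PSGD discards that part (Tang et al., 2018), while CHOCO-SGD retains all of it (Koloskova et al., 2019). Anonymous (n.d.) proposed DEFD-PSGD, which retains a fraction $\gamma$ at each iteration and keeps every node's model exactly known to its neighbors.

**General Challenges.** The theory of compressed training mostly bounds the training loss or the gradient norm. It treats compression as a perturbation, so the best outcome it can describe is to match uncompressed training. However, an overparameterized problem has many solutions with vanishing training loss, and their test errors can be very different. A convergence bound does not say which one is found, or whether the answer depends on the compressor, the discount, the network or the placement of the data.

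**Motivating Example.** With top-$k$ compression and highly heterogeneous data, Anonymous (n.d., Table A.1) report test accuracies of 72.35%, 77.33% and 72.28% at $\gamma=0.1$, $0.6$ and $0.9$. Their theorem concerns gradient norms and assumes an unbiased compressor, so it does not apply to this experiment. An intermediate discount might simply be a compromise between speed and stability. It might also produce a better model than either extreme, however long the training runs.

This leads to the following question:

*Which model does discounted error feedback learn under data heterogeneity, and can it be better than the models learned with no feedback, full feedback, or no compression?*

Two obstacles stand in the way. *First*, the usual analysis of error feedback follows the sum of the model and the stored error, which moves like an uncompressed iterate. With $\gamma<1$ this sum loses part of the error at every step, and the lost part is the effect we need to understand. *Second*, the geometry is invisible in a single update. Every top-$k$ update is $k$-sparse whatever $\gamma$ is, and it need not decrease the loss. We overcome both obstacles with an exact energy identity whose dissipation contains a Euclidean part and an atomic part.

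**Our Contributions.**

1. We identify the implicit bias of DEFD-PSGD for linear classification of separable data, with any projection compressor scaled by $\nu\in(0,1]$. Under explicit step-size and laziness conditions, full-gradient training attains a fraction $1-\nu/2$ of the maximum margin in an explicit norm of elastic-net type. Neither the norm nor the fraction depends on the network or the data split. Mini-batch gradients are covered for small $\nu$ (Theorem 1 and Corollary 1).
2. For top-$k$, this norm is governed by the effective sparsity $K=k/(1-\gamma)$. Under the same conditions, full-gradient training with $K=s$ learns $s$-sparse large-margin classifiers from $O(\log d)$ samples, provided the $s$ largest entries of each example have bounded Euclidean norm (Theorem 2).
3. We show that an intermediate discount is necessary for this guarantee. On one distribution in the same class, the limiting test error stays constant at $\gamma=0$, at $\gamma=1$ and without compression, unless there are $\Omega(d^{1/3})$ samples (Theorem 3).

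## 2 Related Works

Error feedback was analyzed by Stich et al. (2018) and Karimireddy et al. (2019). The latter observed that full feedback keeps the iterates near the span of the gradients, and argued that it thereby restores the generalization behavior of SGD. Theorem 3(ii) uses their observation. Decaying error buffers appear in Wu et al. (2018), DeMo (Peng et al., 2024) and SparseLoCo (Sarfi et al., 2025). Statistical inference under decayed feedback is studied in arXiv:2612.43280.

On separable data, gradient descent maximizes the Euclidean margin (Soudry et al., 2018). Taheri & Thrampoulidis (2023) treat uncompressed decentralized training on such data. The closest results to ours concern methods without error feedback. Telgarsky (2013) proves approximate $\ell_1$ margin maximization for boosting with shrinkage, where a factor of the form $1-\nu/2$ also occurs. Gunasekar et al. (2018) prove that steepest descent in a norm maximizes the margin in that norm. Their result corresponds to one node with $\gamma=0$ and full gradients, where it gives the entire margin. The last step of our proof, which compares the logarithm of the loss with the path length, follows these works. Fan et al. (2025) and Li et al. (2026) extend the steepest descent theory to momentum and mini-batches. We are not aware of an earlier margin guarantee for discounted error feedback, even on one node.

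Our energy is built from a running average of quadratic upper bounds, a device from stochastic majorization-minimization (Mairal, 2013). The resulting norms combine the elastic net (Zou & Hastie, 2005) with atomic norms (Chandrasekaran et al., 2012), including the $k$-support norm (Argyriou et al., 2012).

## 3 Problem Formulation

**Objective Function.** Node $i\in\{1,\dots,n\}$ holds a set $I_i$ of $m_i\ge1$ samples. Sample $j$ is described by a finite nonempty set $S_j\subset\mathbb R^d$, and

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{j\in I_i}\ell_j(x),\qquad \ell_j(x)=\log\Big(1+\sum_{z\in S_j}e^{-\langle z,x\rangle}\Big).$$

For logistic regression, $S_j$ contains one vector, the label times the feature vector. For multiclass cross-entropy with features $\phi$ and label $y$, it contains $(\mathbf e_y-\mathbf e_c)\otimes\phi$ for every class $c\ne y$. The margin of $w$ is

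$$\operatorname{mar}(w)=\min_j\min_{z\in S_j}\langle z,w\rangle .$$

We assume no similarity between nodes. For example, each node may hold a single class.

**Decentralized Setting.** The mixing matrix $W$ is symmetric and doubly stochastic, and its graph is connected. Nodes use either their full local gradients or averages over $\beta$ local samples drawn independently with replacement. Let $R$ bound the Euclidean norms of all vectors $z$, and let $\bar m=n\max_i m_i$. We set

$$\sigma=0\ \text{ for full gradients},\qquad \sigma=R\sqrt{\bar m/\beta}\ \text{ for mini-batches}.$$

**Projection Compressors.** Let $\mathcal A$ be a compact symmetric set of Euclidean unit vectors that spans $\mathbb R^d$. Put $\|b\|_*=\max_{a\in\mathcal A}\langle a,b\rangle$. The dual norm $\|\cdot\|_{\mathcal A}$ has unit ball $\operatorname{conv}\mathcal A$, so $\|\cdot\|_{\mathcal A}\ge\|\cdot\|_2$. For $\nu\in(0,1]$ define

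$$C(b)=\nu\langle a,b\rangle a,\qquad a\in\arg\max_{a'\in\mathcal A}\langle a',b\rangle ,$$

with any fixed measurable rule for ties. The vector $v=C(b)$ satisfies

$$\|v\|_2=\|v\|_{\mathcal A}=\nu\|b\|_*,\qquad \langle b,v\rangle=\|v\|_2^2/\nu. \tag{1}$$

The compressors in Table 1 below have this form with $\nu=1$.

## 4 Implicit Bias of the DEFD-PSGD Algorithm

This section recalls the algorithm and states the main theorem.

### 4.1 The Algorithm

All nodes start from a common point $x_0$ with $e_0^i=0$. Let $\widetilde\nabla f_i$ denote the gradient estimate of node $i$. Each iteration of DEFD-PSGD is

$$
\begin{aligned}
b_t^i&=\sum_{l}W_{il}x_t^l-x_t^i-\eta\widetilde\nabla f_i(x_t^i)+\gamma e_t^i,\\
v_t^i&=C(b_t^i),\qquad e_{t+1}^i=b_t^i-v_t^i,\qquad x_{t+1}^i=x_t^i+v_t^i .
\end{aligned}\tag{2}
$$

Only $v_t^i$ is transmitted, and it is enough for the neighbors to maintain exact copies of $x_t^i$. We analyze (2) without modification.

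### 4.2 Margin Analysis

**Assumption 1.**

- *Separability:* some $w$ has $\operatorname{mar}(w)>0$.
- *Small step size:* $\gamma\in[0,1)$ and $0<\eta R^2\le\nu(1-\gamma)/2$.
- *Lazy mixing:* $\|I-W\|_2+\eta R^2<1-\gamma$.

Any connected network meets the last condition after $W$ is replaced by $I-\frac{1-\gamma}{5}(I-W)$. There is no restriction on the compression ratio or the spectral gap. Define

$$N(w)=\Big(\gamma\|w\|_2^2+\frac{1-\gamma}{\nu}\|w\|_{\mathcal A}^2\Big)^{1/2},\qquad \mu=\max_{N(w)\le1}\operatorname{mar}(w),$$

and let $w^*$ be a maximizer.

**Theorem 1.** *Suppose that Assumption 1 holds and $\sigma\sqrt\nu\le\mu/6$. Then, almost surely, for all nodes $i,l$ we have $x_t^i-x_t^l\to0$, $f(x_t^i)\to0$, and*

$$\liminf_{t\to\infty}\frac{\operatorname{mar}(x_t^i)}{N(x_t^i)}\ \ge\ \Big(1-\frac\nu2\Big)\mu-2\sigma\sqrt\nu. \tag{3}$$

*With full gradients, moreover,*

$$\limsup_{t\to\infty}\ t\,f(x_t^i)\le\frac1{(1-\nu/2)\,\eta\mu^2}. \tag{4}$$

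The proof is in Appendix A. Its key step is an exact identity for an energy $\mathcal E_t$ that dominates the scaled training loss. With full gradients, the identity gives

$$\mathcal E_t-\mathcal E_{t+1}\ge\Big(1-\frac\nu2\Big)\Big(\gamma\|\hat v_t\|_2^2+\frac{1-\gamma}{\nu}\cdot\frac1n\sum_i\|v_t^i\|_{\mathcal A}^2\Big),$$

where $\hat v_t$ is the discounted average of the past updates of all nodes. Individual updates are charged in the atomic norm, and their running average is charged in the Euclidean norm. These are the two terms of $N$.

As $\nu$ decreases, the theorem determines the direction itself.

**Corollary 1.** *Fix $\tau>0$ and let $\gamma=1/(1+\tau\nu)$, so that $N(w)^2=\gamma(\|w\|_2^2+\tau\|w\|_{\mathcal A}^2)$. Under the hypotheses of Theorem 1, $w^*$ is unique and, almost surely,*

$$\limsup_{t\to\infty}\Big\|\frac{x_t^i}{N(x_t^i)}-w^*\Big\|_2^2\le\frac{2\nu+8\sigma\sqrt\nu/\mu}{\gamma}.$$

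For fixed $\tau$, the direction of $w^*$ does not depend on $\nu$, and $\mu$ stays bounded below. Hence, for every batch size, the noise condition holds for small $\nu$ and the bound tends to zero with $\nu$.

Table 1: The norm selected by the discount when $\nu=1$.

| Compressor | Atoms $\mathcal A$ | $N(w)^2$ |
|---|---|---|
| Top-1 | signed basis vectors | $\gamma\Vert w\Vert_2^2+(1-\gamma)\Vert w\Vert_1^2$ |
| Top-$k$ | $k$-sparse unit vectors | $\gamma\Vert w\Vert_2^2+(1-\gamma)\Vert w\Vert_{k\text{-support}}^2$ |
| Best rank-one approximation | unit rank-one matrices | $\gamma\Vert w\Vert_F^2+(1-\gamma)\Vert w\Vert_{\rm nuclear}^2$ |
| Scaled sign | $\{\pm1\}^d/\sqrt d$ | $\gamma\Vert w\Vert_2^2+(1-\gamma)\,d\,\Vert w\Vert_\infty^2$ |

**The effective sparsity.** For top-$k$ with $\nu=1$, put $K=k/(1-\gamma)$. Appendix B shows that

$$\max\Big\{\|w\|_2,\frac{\|w\|_1}{\sqrt K}\Big\}\le N(w)\le\|w\|_2+\frac{\|w\|_1}{\sqrt K}. \tag{5}$$

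Up to a factor of two, the geometry therefore depends on $k$ and $\gamma$ only through $K$. To preserve it when the message size changes, $1-\gamma$ should be scaled in proportion to $k$.

**Comparison with server averaging.** The independence from the data split relies on the form of (2), where the consensus term is compressed together with the gradient. Suppose instead that each node compresses $-\eta\nabla f_i(x_t)+\gamma e_t^i$ by top-$k$, and a server adds the average message to a single model. Give two nodes the single samples $z_\pm=(\pm\mathbf 1_k,(1-\gamma)/2)$, which are separable, and start from $x_0=0$. The first $k$ entries of each buffer have magnitude $\eta/2$, while the last never exceeds $\eta/4$. The two messages cancel at every step, so the model stays at zero for every $\gamma<1$. Theorem 1 applies to the same data.

## 5 Test Error

We now show that the choice of geometry can change the sample complexity exponentially.

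### 5.1 Setup

We consider binary classification with top-$k$, $\nu=1$ and full local gradients. The $m$ signed examples $z_1,\dots,z_m$ are independent copies of a random vector $z$. They are split among the nodes arbitrarily, possibly depending on their values. The test error is $\operatorname{err}(w)=\mathbb P(\langle z,w\rangle\le0)$.

**Assumption 2.** There are an $s$-sparse unit vector $w^\circ$ and a number $\mu_0>0$ such that, almost surely, $\langle z,w^\circ\rangle\ge\mu_0$ and the $s$ largest entries of $z$ in magnitude have Euclidean norm at most one.

### 5.2 Results

**Theorem 2.** *Let Assumption 2 hold, let $k\le s$, and set $\gamma=1-k/s$. With probability at least $1-p$ over the sample, every run satisfying Assumption 1 has*

$$\limsup_{t\to\infty}\operatorname{err}(x_t^i)\le\frac{6\big(1+\sqrt{2\log(2d)}\big)}{\mu_0\sqrt m}+\sqrt{\frac{\log(1/p)}{2m}} .$$

**Theorem 3.** *Let $C_0=6000$. There is an absolute constant $c>0$ with the following property. For integers $q\ge k$, $s\ge C_0q^2$ and $d\ge(C_0+2)qs$, there is a distribution satisfying Assumption 2 with $\mu_0=1/\sqrt2$ such that, for each $m\le cq$, both statements below hold with probability at least $1-2e^{-cq}$.*

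*(i) Every run satisfying Assumption 1 with $K\le s/(C_0q)$ or $K\ge C_0qs$ has $\liminf_t\operatorname{err}(x_t^i)\ge1/7$. This includes $\gamma=0$.*

*(ii) Every sequence $w_t\neq0$ whose distance to $\operatorname{span}\{z_1,\dots,z_m\}$ is $o(\|w_t\|_2)$ has $\liminf_t\operatorname{err}(w_t)\ge1/7$.*

Part (i) with $\gamma=0$ is DCD-PSGD. Part (ii) applies to the average model $\bar x_t$ of the following methods whenever its training loss tends to zero, since then $\|\bar x_t\|_2\to\infty$.

- In uncompressed D-PSGD and in CHOCO-SGD, $\bar x_t-x_0$ lies in the span.
- In (2) with $\gamma=1$, $\bar x_t+\bar e_t-x_0$ lies in the span and $\|e_{t+1}^i\|_\infty\le\|v_t^i\|_\infty$. Thus (ii) covers every such run with bounded updates.

Taking $s=C_0q^2$ and $d=(C_0+2)qs$ gives $q=\Theta(d^{1/3})$. The discount $1-k/s$ then reaches any fixed test error with $O(\log d)$ samples, while these alternatives need $\Omega(d^{1/3})$ samples to go below $1/7$. Taking $q$ of order $\log d$ shows instead that, with $O(\log d)$ samples, $1-\gamma$ must be within a factor $O(\log d)$ of $k/s$.

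## 6 Conclusion

For linear classification of separable data, the discount in error feedback acts as a regularization parameter. It interpolates between the geometry of the compressor and Euclidean geometry, and an intermediate value can generalize exponentially better than both extremes in terms of sample size.

The results have limits. They are asymptotic in the number of iterations and need lazy mixing. The mini-batch guarantee generally needs a scaled compressor. For unscaled compressors we prove half of the maximum margin and do not identify the exact limiting direction. The theorems establish a mechanism by which an intermediate discount helps, but they do not cover the neural network experiments of Anonymous (n.d.).

## References

Anonymous. Compressed decentralized learning with error-feedback under data heterogeneity. Manuscript under review, n.d.

A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

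V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 2012.

C. Fan, M. Schmidt, and C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. Preprint, 2025.

S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

A. Koloskova, S. Stich, and M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.

J. Li, X. Tang, and D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.

X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

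J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. *NeurIPS*, 2013.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

B. Peng, J. Quesnelle, and D. Kingma. DeMo: Decoupled momentum optimization. Preprint, 2024.

A. Sarfi, B. Thérien, J. Lidin, and E. Belilovsky. Communication efficient LLM pre-training with SparseLoCo. Preprint, 2025.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

*Statistical inference for federated learning with compressed communication and decayed error feedback.* arXiv:2612.43280.

S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

H. Taheri and C. Thrampoulidis. On generalization of decentralized learning with separable data. *AISTATS*, 2023.

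H. Tang, S. Gan, C. Zhang, T. Zhang, and J. Liu. Communication compression for decentralized training. *NeurIPS*, 2018.

M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Wu, W. Huang, J. Huang, and T. Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. *ICML*, 2018.

H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B*, 2005.

# Appendix

## A Proof of Theorem 1

We use the following notation.

- $\lambda=1-\gamma$, $\kappa=1-\nu/2\in[1/2,1)$, $L=R^2$, and $\varepsilon=\sigma\sqrt\nu/\mu\le1/6$.
- $X_t,B_t,V_t,E_t$ stack the vectors of the $n$ nodes in (2). We use the inner product $\langle X,Y\rangle=\frac1n\sum_i\langle x^i,y^i\rangle$ and its norm $\|\cdot\|$. A bar denotes the average over nodes, and $W$ acts on the node index.
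- $F(X)=\frac1n\sum_if_i(x^i)$ and $\Psi(X)=\eta F(X)+\frac12\langle X,(I-W)X\rangle$.
- $\xi_t$ stacks the vectors $\eta(\widetilde\nabla f_i(x_t^i)-\nabla f_i(x_t^i))$. Thus $B_t=-\nabla\Psi(X_t)-\xi_t+\gamma E_t$.
- $X^*=(w^*,\dots,w^*)$. Since $N(w^*)=1$, we have $\|w^*\|_2\le1$ and $\|w^*\|_2\le\|w^*\|_{\mathcal A}\le\sqrt{\nu/\lambda}$.

### A.1 Properties of the Loss

Let $\pi_j=1-e^{-\ell_j}$. Differentiation shows that $-\nabla\ell_j(x)\in\pi_j(x)\operatorname{conv}S_j$, that $0\preceq\nabla^2\ell_j\preceq LI$, and that $\log\pi_j$ is $R$-Lipschitz. Also $\pi_j\le\ell_j$, and $\ell_j/\pi_j\to1$ as $\pi_j\to0$. Define

$$g_t=\frac\eta n\sum_i\frac1{m_i}\sum_{j\in I_i}\pi_j(x_t^i),\qquad\text{so that}\qquad 0<g_t\le\eta F(X_t).$$

Because $(I-W)X^*=0$, the consensus term vanishes against $X^*$, and

$$\langle-\nabla\Psi(X_t),X^*\rangle\ge\mu g_t. \tag{A.1}$$

Each $j\in I_i$ satisfies $\eta\pi_j(x_t^i)\le\bar m g_t$ and $\|\nabla\ell_j\|_2\le R\pi_j$. Writing $\mathbb E_t$ for expectation given the past, we obtain

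$$\mathbb E_t\xi_t=0,\qquad \mathbb E_t\|\xi_t\|^2\le\sigma^2g_t^2,\qquad\|\xi_t\|\le2R\bar m g_t. \tag{A.2}$$

### A.2 The Energy Identity

Introduce three discounted sums, starting from $\Gamma_{-1}=Z_{-1}=D_0=0$:

$$\Gamma_t=\gamma\Gamma_{t-1}+\lambda\nabla\Psi(X_t),\qquad Z_t=\gamma Z_{t-1}+\lambda\xi_t,\qquad D_{t+1}=\gamma D_t+V_t .$$

Induction on (2) gives $\lambda E_t=-\Gamma_{t-1}-Z_{t-1}-\lambda D_t$, and therefore

$$-\Gamma_t=\lambda B_t+\gamma\lambda D_t+Z_t. \tag{A.3}$$

Let $A=I-W+\eta LI$ and $H=\lambda I-A$. Assumption 1 gives $H\succ0$. Write $\|X\|_A^2=\langle X,AX\rangle$, and similarly for $H$. Define the quadratic functions

$$
\begin{aligned}
Q_{-1}(X)&=\eta f(x_0)+\tfrac\eta2+\tfrac12\|X-X_0\|_A^2,\\
Q_t(X)&=\gamma Q_{t-1}(X)+\lambda\Big[\Psi(X_t)+\langle\nabla\Psi(X_t),X-X_t\rangle+\tfrac12\|X-X_t\|_A^2\Big].
\end{aligned}
$$

The bracket dominates $\Psi$ because $\nabla^2\Psi\preceq A$. So does $Q_{-1}$, because $(I-W)X_0=0$ and

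$$F(X)\le f(x_0)+R\|X-X_0\|\le f(x_0)+\tfrac12+\tfrac L2\|X-X_0\|^2 .$$

Hence $Q_t\ge\Psi$ for all $t$. Each $Q_t$ has Hessian $A$, and induction gives

$$\nabla Q_{t-1}(X_t)=\Gamma_{t-1}+AD_t,\qquad \nabla Q_t(X_t)=\Gamma_t+\gamma AD_t .$$

By (A.3),

$$-\nabla Q_t(X_t)=\lambda B_t+\gamma HD_t+Z_t. \tag{A.4}$$

Define the gap and the energy by

$$G_t=Q_{t-1}(X_t)-\Psi(X_t)\ge0,\qquad \mathcal E_t=Q_{t-1}(X_t)+\tfrac12\|D_t\|_H^2 .$$

In particular, $\mathcal E_t\ge\eta F(X_t)\ge g_t>0$.

**Lemma 1.** *For every $t$, we have $\mathcal E_t-\mathcal E_{t+1}=\delta_t+\langle Z_t,V_t\rangle$, where*

$$\delta_t=\lambda G_t+\frac{1-\gamma^2}2\|D_t\|_H^2+\frac{\kappa\lambda}\nu\|V_t\|^2 .$$

*Proof.* We have $Q_t(X_t)=Q_{t-1}(X_t)-\lambda G_t$. Expanding $Q_t$ at $X_t$ and using (A.4),

$$Q_t(X_{t+1})=Q_{t-1}(X_t)-\lambda G_t-\langle\lambda B_t+\gamma HD_t+Z_t,V_t\rangle+\tfrac12\|V_t\|_A^2 .$$

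The recursion for $D_t$ gives

$$\tfrac12\|D_{t+1}\|_H^2=\tfrac{\gamma^2}2\|D_t\|_H^2+\gamma\langle HD_t,V_t\rangle+\tfrac12\|V_t\|_H^2 .$$

Add the two equations. The terms containing $HD_t$ cancel. The claim follows from $A+H=\lambda I$ and from $\langle B_t,V_t\rangle=\|V_t\|^2/\nu$, which is (1). ∎

### A.3 Consequences of the Identity

Set

$$r_t=\sqrt{\delta_t/\kappa},\qquad h_t=\sqrt{\nu/\lambda}\,\|Z_t\|,\qquad a_t=\Big(\gamma\lambda^2\|\bar D_t\|_2^2+\frac\lambda\nu\|V_t\|^2\Big)^{1/2}.$$

The operator $H$ preserves the consensus subspace and its orthogonal complement. On the former it equals $\lambda-\eta L\ge\kappa\lambda$. Hence $\|D_t\|_H^2\ge\kappa\lambda\|\bar D_t\|_2^2$. Since $(1-\gamma^2)/2\ge\gamma\lambda$, we get $a_t\le r_t$. Also $|\langle Z_t,V_t\rangle|\le h_ta_t$, so Lemma 1 implies

$$\mathcal E_t-\mathcal E_{t+1}\ge\kappa r_t^2-h_tr_t. \tag{A.5}$$

**Path length.** We have $\bar x_T-x_0=\sum_{t<T}\bar V_t=\lambda\sum_{t<T}\bar D_t+\bar D_T$. By (1),

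$$\|\bar x_T-x_0\|_{\mathcal A}\le\sum_{t<T}\|V_t\|,\qquad \|\bar x_T-x_0\|_2\le\lambda\sum_{t<T}\|\bar D_t\|_2+\|\bar D_T\|_2 .$$

The triangle inequality in $\mathbb R^2$ and the bound $a_t\le r_t$ yield

$$N(\bar x_T-x_0)\le\sum_{t<T}r_t+\|\bar D_T\|_2. \tag{A.6}$$

**Size of the gradient.** By (1) and Cauchy–Schwarz,

$$\lambda|\langle B_t,X^*\rangle|+\gamma\lambda|\langle\bar D_t,w^*\rangle|\le\frac\lambda\nu\|V_t\|\,\|w^*\|_{\mathcal A}+\gamma\lambda\|\bar D_t\|_2\|w^*\|_2\le a_t\le r_t. \tag{A.7}$$

Moreover, $|\langle Z_t,X^*\rangle|\le h_t$. Let $\hat g_t=\lambda\sum_{u\le t}\gamma^{t-u}g_u$. Combining (A.1), (A.3) and (A.7),

$$\mu\hat g_t\le r_t+\langle Z_t,X^*\rangle\le r_t+h_t. \tag{A.8}$$

We also need a bound on $g_t$ itself. The function $Q_t-\Psi$ is nonnegative, has Hessian at most $\eta LI$, and equals $\gamma G_t$ at $X_t$. Therefore

$$\|\nabla Q_t(X_t)-\nabla\Psi(X_t)\|^2\le2\eta L\gamma G_t\le\lambda G_t\le r_t^2. \tag{A.9}$$

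Since $\langle HD_t,X^*\rangle=(\lambda-\eta L)\langle\bar D_t,w^*\rangle$, equations (A.1), (A.4), (A.7) and (A.9) give

$$\mu g_t\le2r_t+h_t. \tag{A.10}$$

### A.4 Completion of the Proof

**Step 1: square summability.** For a random sequence $y$, write $|y|_T=(\sum_{t\le T}\mathbb Ey_t^2)^{1/2}$. The sequences below are bounded on each finite horizon, so these quantities are finite. By (A.2),

$$\mathbb E\|Z_t\|^2\le\gamma^2\mathbb E\|Z_{t-1}\|^2+\lambda^2\sigma^2\mathbb Eg_t^2 .$$

Summing, and then applying (A.10), gives

$$|h|_T\le\sigma\sqrt\nu\,|g|_T\le\varepsilon\,(2|r|_T+|h|_T).$$

As $\varepsilon\le1/6$, it follows that $|h|_T\le\frac25|r|_T$. Summing (A.5) gives $\frac12|r|_T^2\le\mathcal E_0+|h|_T|r|_T$, and hence $|r|_T^2\le10\,\mathcal E_0$. Consequently,

$$\sum_{t\ge0}\mathbb E\,(r_t^2+h_t^2+g_t^2)<\infty. \tag{A.11}$$

From now on we work almost surely. Constants in $O(\cdot)$ may depend on the problem and the realization, but not on time. By (A.11), $r_t,h_t,g_t\to0$, so $V_t\to0$ and $D_t\to0$. The properties of $\pi_j$ then give $g_{t+1}/g_t\to1$, and

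$$\hat g_t\ge(1-o(1))g_t,\qquad \eta F(X_t)=(1+o(1))g_t. \tag{A.12}$$

**Step 2: the network contributes only second-order terms.** Equivalence of norms and (1) give $\|B_t\|=O(r_t)$. Since $H\succ0$, also $\|D_t\|=O(r_t)$. By (A.4) and (A.9), $\|\nabla\Psi(X_t)\|=O(r_t+h_t)$. By (A.10), $\eta\|\nabla F(X_t)\|=O(g_t)=O(r_t+h_t)$. Subtracting, we find $\|(I-W)X_t\|=O(r_t+h_t)$. The graph is connected, so

$$\max_i\|x_t^i-\bar x_t\|_2=O(r_t+h_t)\to0 .$$

In the decomposition

$$\mathcal E_t=\eta F(X_t)+\tfrac12\langle X_t,(I-W)X_t\rangle+G_t+\tfrac12\|D_t\|_H^2,$$

the last three terms are therefore $O((r_t+h_t)^2)$. Together with (A.8) and (A.12), this gives

$$\mu\,\mathcal E_t\le(1+o(1))(r_t+h_t). \tag{A.13}$$

In particular, $\mathcal E_t\to0$. Consensus and the properties of $\pi_j$ give $f(x_t^i)=(1+o(1))F(X_t)\to0$. For $j\in I_i$ and $z\in S_j$, we have $\log(1+e^{-\langle z,x_t^i\rangle})\le\bar m\,\mathcal E_t/\eta$. Hence

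$$\operatorname{mar}(\bar x_T)\ge\log(1/\mathcal E_T)-O(1)\to\infty. \tag{A.14}$$

Let $P_T=\sum_{t<T}r_t$. By (A.6), $N(\bar x_T)\le P_T+O(1)$, so $P_T\to\infty$.

**Step 3: the accumulated noise.** We claim that

$$\sum_{t<T}\frac{h_t^2}{g_t}\le\varepsilon^2\mu P_T+O(1). \tag{A.15}$$

Write $\|Z_t\|^2=\gamma^2\|Z_{t-1}\|^2+\lambda^2\mathbb E_t\|\xi_t\|^2+\zeta_t$, where

$$\zeta_t=2\gamma\lambda\langle Z_{t-1},\xi_t\rangle+\lambda^2\big(\|\xi_t\|^2-\mathbb E_t\|\xi_t\|^2\big).$$

By (A.2), $\zeta_t/g_t$ is a martingale difference bounded in magnitude by a deterministic constant times $\|Z_{t-1}\|+g_t$. By (A.11), its partial sums are bounded in $L^2$, so they converge almost surely. For large $t$ we have $\gamma^2g_{t-1}/g_t\le\gamma$. Dividing the recursion by $g_t$ and summing gives

$$\lambda\sum_{t<T}\frac{\|Z_t\|^2}{g_t}\le\lambda^2\sigma^2\sum_{t<T}g_t+O(1),$$

which is equivalent to

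$$\sum_{t<T}\frac{h_t^2}{g_t}\le\varepsilon^2\mu^2\sum_{t<T}g_t+O(1).$$

The martingale $\sum_t\xi_t$ is also bounded in $L^2$. Hence

$$\sum_{t<T}Z_t=\sum_{t<T}\xi_t-\frac\gamma\lambda Z_{T-1}=O(1),\qquad \sum_{t<T}\hat g_t=\sum_{t<T}g_t-\frac\gamma\lambda\hat g_{T-1}.$$

Summing the first inequality in (A.8) gives $\mu\sum_{t<T}g_t\le P_T+O(1)$. This proves (A.15).

**Step 4: the margin.** Suppose first that $\varepsilon>0$. Since $(1+\kappa)h_tr_t\le\varepsilon r_t^2+h_t^2/\varepsilon$,

$$\kappa r_t^2-h_tr_t\ge(\kappa-\varepsilon)\,r_t(r_t+h_t)-h_t^2/\varepsilon .$$

Using $\log y\ge1-1/y$, then (A.5), (A.13) and $\mathcal E_t\ge g_t$,

$$\log\frac{\mathcal E_t}{\mathcal E_{t+1}}\ge\frac{\mathcal E_t-\mathcal E_{t+1}}{\mathcal E_t}\ge(\kappa-\varepsilon-o(1))\,\mu r_t-\frac{h_t^2}{\varepsilon g_t}.$$

If $\varepsilon=0$, then $h_t=0$ and the same bound holds without the last term. Summing, and using (A.15) and $P_T\to\infty$,

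$$\log(1/\mathcal E_T)\ge(\kappa-2\varepsilon-o(1))\,\mu P_T .$$

Here $\kappa-2\varepsilon>0$. With (A.14) and $N(\bar x_T)\le P_T+O(1)$, this proves (3) for $\bar x_T$. Consensus transfers it to every node.

Finally, with full gradients, (A.5) and (A.13) give $\mathcal E_t-\mathcal E_{t+1}\ge(1-o(1))\kappa\mu^2\mathcal E_t^2$. Thus $1/\mathcal E_{t+1}-1/\mathcal E_t\ge(1-o(1))\kappa\mu^2$. Since $\eta f(x_t^i)\le(1+o(1))\mathcal E_t$, inequality (4) follows. ∎

## B Remaining Proofs

### B.1 Proof of Corollary 1

Let $N(w)=1$ and $\operatorname{mar}(w)\ge(1-\alpha)\mu$ with $\alpha\in[0,1]$. The margin is concave, so the midpoint of $w$ and $w^*$ has margin at least $(1-\alpha/2)\mu$. Its norm $N$ is therefore at least $1-\alpha/2$. Since $N^2-\gamma\|\cdot\|_2^2$ is convex,

$$(1-\alpha/2)^2\le N\Big(\frac{w+w^*}2\Big)^2\le1-\frac\gamma4\|w-w^*\|_2^2 .$$

Hence $\|w-w^*\|_2^2\le4\alpha/\gamma$. The case $\alpha=0$ gives uniqueness. By Theorem 1, the normalized iterates eventually qualify for every $\alpha>\nu/2+2\sigma\sqrt\nu/\mu$, which gives the bound. ∎

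### B.2 The Top-$k$ Norm

Every atom has $\ell_1$ norm at most $\sqrt k$, so $\|w\|_{\mathcal A}\ge\max\{\|w\|_2,\|w\|_1/\sqrt k\}$. This gives the lower bound in (5).

Sort the entries of $w$ by magnitude and divide them into blocks of size $k$. The atomic norm is at most the sum of the Euclidean norms of the blocks. Each block after the first has Euclidean norm at most $1/\sqrt k$ times the $\ell_1$ norm of the preceding block. Thus $\|w\|_{\mathcal A}\le\|w\|_2+\|w\|_1/\sqrt k$. The triangle inequality in $\mathbb R^2$ then gives the upper bound in (5).

If $w$ has at most $r$ nonzero entries, the same blocks give $\|w\|_{\mathcal A}^2\le(r/k+1)\|w\|_2^2$. Therefore

$$N(w)^2\le(1+r/K)\,\|w\|_2^2. \tag{B.1}$$

### B.3 Proof of Theorem 2

Here $K=s$, so (B.1) gives $N(w^\circ)\le\sqrt2$ and $\mu\ge\mu_0/\sqrt2$. By Theorem 1, for all large $t$ the vector $x_t^i/N(x_t^i)$ has training margin at least $\mu_0/3$. By (5), it belongs to

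$$\mathcal W=\{w:\|w\|_2\le1,\ \|w\|_1\le\sqrt s\}.$$

We use the standard margin bound (Mohri et al., 2018, Theorem 5.8). For fixed $\theta>0$, with probability at least $1-p$, every $w\in\mathcal W$ with training margin at least $\theta$ satisfies

$$\operatorname{err}(w)\le\frac2\theta\mathfrak R+\sqrt{\frac{\log(1/p)}{2m}},\qquad \mathfrak R=\frac1m\,\mathbb E\sup_{w\in\mathcal W}\sum_j\epsilon_j\langle z_j,w\rangle,$$

where the $\epsilon_j$ are independent random signs.

Split $z_j=z_j'+z_j''$ into its $s$ largest entries and the rest. Assumption 2 gives $\|z_j'\|_2\le1$ and $\|z_j''\|_\infty\le1/\sqrt s$. By Jensen's inequality and the maximal inequality for sub-Gaussian variables,

$$m\,\mathfrak R\le\mathbb E\Big\|\sum_j\epsilon_jz_j'\Big\|_2+\sqrt s\;\mathbb E\Big\|\sum_j\epsilon_jz_j''\Big\|_\infty\le\sqrt m+\sqrt{2m\log(2d)} .$$

Taking $\theta=\mu_0/3$ completes the proof. ∎

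### B.4 Proof of Theorem 3

**The distribution.** Let $J=C_0s$, let $u$ be uniform on $\{\pm1\}^q$, and set

$$z=\frac1{\sqrt2}\Big(\frac u{\sqrt q},\ \frac{\mathbf 1_s}{\sqrt s},\ \frac{u\otimes\mathbf 1_J}{\sqrt s}\Big),$$

padded with zeros to dimension $d$. The middle block is the signal. The first block carries noise in a few large entries, and the third carries noise in many small entries. The squares of any $s$ entries sum to at most one, and $w^\circ=(0,\mathbf 1_s/\sqrt s,0)$ has margin $1/\sqrt2$. So Assumption 2 holds.

For $w$ with blocks $w_1,w_2,w_3$, write

$$\sqrt2\,\langle z,w\rangle=\alpha(w)+\langle\omega(w),u\rangle,\qquad \alpha(w)=\langle w_2,\mathbf 1_s\rangle/\sqrt s,$$

where $\omega(w)\in\mathbb R^q$ is linear in $w$. The variable $\langle\omega,u\rangle$ is symmetric, with variance $\|\omega\|_2^2$ and fourth moment at most $3\|\omega\|_2^4$. The Paley–Zygmund inequality gives

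$$\omega(w)\ne0\ \text{ and }\ \|\omega(w)\|_2\ge4|\alpha(w)|\quad\Longrightarrow\quad\operatorname{err}(w)\ge\frac{(15/16)^2}{6}>\frac17. \tag{B.2}$$

**The sample.** Let $U$ be the $m\times q$ matrix whose rows are the training signs. With probability at least $1-2e^{-y^2}$, all its singular values are within $C_1(\sqrt m+y)$ of $\sqrt q$, where $C_1$ is an absolute constant (Vershynin, 2018, Theorem 4.6.1). For a small $c\le1$ and $m\le cq$, they therefore lie in $[\sqrt q/2,2\sqrt q]$ with probability at least $1-2e^{-cq}$. We work on this event. There is then a vector $\omega^\circ$ with $U\omega^\circ=\mathbf 1_m$ and $\|\omega^\circ\|_2\le2\sqrt{m/q}$. The average row of $U$ has norm at most $2\sqrt{q/m}$.

**Part (i).** Each of the two vectors

$$\big(\sqrt q\,\omega^\circ,\ 0,\ 0\big),\qquad\Big(0,\ 0,\ \frac{\sqrt s}J\,\omega^\circ\otimes\mathbf 1_J\Big)$$

has training margin $1/\sqrt2$. Applying (B.1) to them gives

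$$\sqrt2\,\mu\ge\frac1{2\sqrt{m\vartheta}},\qquad \vartheta=\min\Big\{1+\frac qK,\ \frac s{qJ}+\frac sK\Big\}.$$

By Theorem 1, the vector $w=x_t^i/N(x_t^i)$ has training margin at least $\mu/3$ for all large $t$. Averaging over the training examples,

$$\alpha(w)+2\sqrt{q/m}\;\|\omega(w)\|_2\ge\frac1{6\sqrt{m\vartheta}}. \tag{B.3}$$

By (5), $|\alpha(w)|\le\alpha_0:=\min\{1,\sqrt{K/s}\}$. Suppose that $\|\omega(w)\|_2<4\alpha_0$. Since $m\le q$, the left side of (B.3) is then less than $9\alpha_0\sqrt{q/m}$. This forces $\alpha_0^2q\vartheta>1/2916$. However:

- If $K\le s/(C_0q)$, then $\alpha_0^2q\vartheta\le q(K+q)/s\le2/C_0$.
- If $K\ge C_0qs$, then $\alpha_0^2q\vartheta\le s/J+qs/K\le2/C_0$.

As $2/C_0=1/3000$, both cases are contradictory. Hence $\|\omega(w)\|_2\ge4\alpha_0$, and (B.2) applies. For $\gamma=0$ we have $K=k\le q\le s/(C_0q)$, which falls under the first case.

**Part (ii).** Let $w=\sum_jy_jz_j\ne0$. Then

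$$\alpha(w)=\frac1{\sqrt2}\sum_jy_j,\qquad\omega(w)=\frac1{\sqrt2}\Big(\frac1q+C_0\Big)U^\top y .$$

Since $\|U^\top y\|_2\ge\frac{\sqrt q}2\|y\|_2\ge\frac12|\sum_jy_j|$ and $y\neq0$, we have $\|\omega(w)\|_2>4|\alpha(w)|$. This strict inequality holds on the unit sphere of the span, which is compact. It therefore holds on a neighborhood of that sphere. The vectors $w_t/\|w_t\|_2$ eventually lie in this neighborhood, and (B.2) finishes the proof. ∎
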